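# Parity learning by ZZ-encoded quantum neural networks and the continued fraction of π

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum neural network (QNN) with ZZ encoding has been observed to generalise perfectly on the 7-bit parity function. It was predicted that this is a small-size effect, and that $n$-bit parity would need exponentially many examples. Here we show that the prediction fails, although the encoded states do span exponentially many dimensions. With one encoding layer, the number of examples needed to reach small squared loss is $n\,e^{\Theta(h(n))}$, where $h(n)$ measures how well $\pi$ is approximated by fractions with denominator up to about $\sqrt n$. The upper bound assumes $h(n)\le n^{1/6}$, which holds for all large $n$ by the recently announced theorem that $\pi$ has irrationality exponent 2. Independently of that theorem, the sample size is $\Theta(n)$ for infinitely many $n$, and it is polynomial for all $n$ if and only if the partial quotients of $\pi$ satisfy $a_{j+1}=O(\log q_j)$. For the standard two-layer encoding we prove a polynomial bound on a set of $n$ of upper density arbitrarily close to one.

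## I. Introduction

The inductive bias of a QNN on classical data is set by its encoding. Mingard, Pointing, London, Nam and Louis [1] studied this bias by mapping QNNs onto classical tensor product perceptrons (TPPs) and training these on Boolean functions. Their fully expressive encodings showed at best a bias towards low class balance, with one exception. The widely used ZZ encoding [2] reached zero test error on parity with $n=7$ bits and 64 training points. Pointing [3] saw a similar effect at $n=5$.

Both papers regard this bias as built in by design, and neither gives a mechanism. Drawing on Kübler et al. [4], Ref. [1] also predicts that it will not scale: provided the encoded states keep spanning exponentially many dimensions, even parity should need an exponentially large training set.

Here we ask why the ZZ encoding detects parity, and how many examples it needs as $n$ grows. The encoding reads a bit as an angle of one radian. Interference therefore survives at integers close to multiples of $\pi$, and the odd multiples carry the sign $(-1)^{|x|}$. This turns the learning problem into one about rational approximations to $\pi$. We obtain matching upper and lower bounds for one layer, and a polynomial upper bound at infinitely many sizes for two layers. Earlier work is reviewed in Appendix A, and the proofs are in Appendices B–F.

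## II. Mapping the ZZ encoding onto a lattice

Let $x\in\{0,1\}^n$ be uniformly distributed, with Hamming weight $k$ and parity $\chi(x)=(-1)^k$. The ZZ encoding with $r$ layers and all pairs coupled is

$$
|\phi_r(x)\rangle=\big(U(x)H^{\otimes n}\big)^r|0\rangle^{\otimes n},\qquad
U(x)=\exp\Big(i\sum_j x_jZ_j+i\sum_{j<l}(\pi-x_j)(\pi-x_l)Z_jZ_l\Big). \tag{1}
$$

The formula in [1] has $r=2$, and the circuit drawn there shows one layer. We treat both cases.

Write $\rho_x=|\phi_r(x)\rangle\langle\phi_r(x)|$. The TPP expresses the functions $g(x;W)=\operatorname{Tr}(W\rho_x)$ with $W$ Hermitian. The Euclidean norm of its weights is the Frobenius norm $\|W\|$, and its kernel is $K(x,y)=\operatorname{Tr}(\rho_x\rho_y)$. Each such function is a positive multiple of a QNN output [1].

As in [1], we train with the squared loss. For a target $f$ with values $\pm1$, let $m_\delta(f)$ be the number of examples that one pass of stochastic gradient descent (SGD) needs to reach expected test loss $\delta$. This is controlled from both sides by the smallest squared weight norm that fits $f$ (Lemma B.2).

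On Boolean inputs the terms $\pi(x_j+x_l)Z_jZ_l$ in Eq. (1) contribute only a global sign. Label basis states by $z\in\{\pm1\}^n$. Up to a global phase, $U(x)$ multiplies $|z\rangle$ by

$$
\exp\Big(\tfrac i2\big[\pi^2S^2+(A+1)^2\big]\Big),\qquad S=\sum_j z_j,\quad A=\sum_j x_jz_j . \tag{2}
$$

A parity effect is already visible. Suppose $y$ is obtained from $x$ by turning $d$ zeros into ones, and let $D$ be a sum of $d$ random signs. For one layer,

$$
K(x,y)=\big|\mathbb E\,e^{i(D+D^2/2)}\cos^kD\big|^2 .
$$

As $k\to\infty$ with $d$ fixed, this tends to $\Pr(D=0)^2$. The limit is zero for odd $d$, and about $2/(\pi d)$ for even $d$.

Typical inputs differ in about $n/2$ places. Integers of size $\sqrt n$ then also contribute if they lie within about $1/\sqrt n$ of a multiple of $\pi$. They form a planar lattice, whose inverse squared shortest length is

$$
h(n)=\max_{(P,Q)\in\mathbb Z^2\setminus\{0\}}\ \frac1{P^2/n+n(P-\pi Q)^2}. \tag{3}
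$$

Let $\pi=[a_0;a_1,a_2,\dots]$ have convergents $p_j/q_j$. Then $h$ is of order 1 at each $n=q_j^2$, and peaks at order $a_{j+1}$ before $n=q_{j+1}^2$ (Lemma B.3). For example, $22/7$ gives a peak of about 2.6 near $n=2500$, and $355/113$ gives a peak of about 47 near $n=1.2\times10^7$.

For any fixed $B$, the function $h$ is bounded on the union of the intervals $[q_j^2,Bq_j^2]$. This set has upper density at least $1-1/B$.

## III. Sample complexity on the Boolean dataset

### A. Parity with one layer

Fix $0<\delta\le1/4$. There are absolute constants $c,C>0$ such that, for large $n$,

$$
c\,n\,e^{c\,h(n)}\ \le\ m_\delta(\chi)\ \le\ \frac C\delta\,n\,e^{C\,h(n)}, \tag{4}
$$

where the upper bound requires $h(n)\le n^{1/6}$ (Theorem D.3). In particular, $\Theta(n)$ examples are necessary and sufficient wherever $h$ is bounded. The behaviour over all $n$ is described by three unconditional equivalences (Corollary D.4).

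| Sample size as $n\to\infty$ | Equivalent property of $\pi$ |
|---|---|
| $O(n)$ | the $a_j$ are bounded |
| $n^{O(1)}$ | $a_{j+1}=O(\log q_j)$ |
| $\exp(n^{o(1)})$ | the irrationality exponent is 2 |

A recent preprint [6] proves the last property. Granting it, Eq. (4) holds for every large $n$, and the sample size is never exponential. None of our proofs uses [6].

The first two properties are not known to hold or to fail for $\pi$. Both fail for almost every real number [18]. If $\pi$ is typical in this respect, the sample size is linear along one sequence of $n$ and superpolynomial along another.

### B. Parity with two layers

The second application of $U(x)$ is diagonal, so it does not change the probability of measuring a string of a given Hamming weight. We show that finitely many of these probabilities determine parity with an inverse-polynomial signal. As a result, for every $h_0$ and all large $n$,

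$$
h(n)\le h_0\quad\Longrightarrow\quad m_\delta(\chi)\le n^{C(h_0,\delta)} \tag{5}
$$

(Theorem E.5). The two-layer states span $2^{\Omega(n)}$ dimensions (Lemma F.1). So the assumption behind the prediction in [1] holds, while its conclusion does not.

### C. Other target functions

With one layer and bounded $h$, any function of a fixed number $d$ of bits is learned from $O(n^{d+1})$ examples. The same holds for its product with parity. Conversely, the parity of a subset $T$ of the bits needs at least $\frac12\binom n{|T|}$ examples (Theorem D.3).

At these sizes, a subset parity is therefore learnable from polynomial data exactly when $|T|$ or $n-|T|$ stays bounded. The balanced function $0101\ldots$, towards which the encoding shows little bias at small $n$ [1,3], is learned from $O(n^2)$ examples.

## IV. Comparing with the expected behaviour of expressive QNNs

**Full expressivity does not rule out a strong bias.** The $2^n$ one-layer states are linearly independent (Lemma F.1), so this QNN expresses every Boolean function. There is no conflict with the theorem of [4], whose obstruction is an exponentially small purity $\operatorname{Tr}[(\mathbb E\rho_x)^2]$. A large span does not imply small purity.

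**The kernel does not concentrate exponentially.** If $W$ has loss at most $1/4$ on parity, then $\operatorname{Tr}(W\,\mathbb E[\chi\rho_x])\ge1/2$. Hence

$$
\mathbb E[\chi(x)\chi(y)K(x,y)]=\|\mathbb E[\chi\rho_x]\|^2\ge\frac1{4\|W\|^2}.
$$

The left side is a lower bound on both the purity and the standard deviation of $K$. For bounded $h$, both are therefore $\Omega(1/n)$ with one layer, and at least inverse polynomial with two.

**Training to zero error gives the same picture.** For one layer, minimum-norm interpolation obeys the same lower bound. It also obeys the corresponding upper bound on classification error, averaged over training set sizes (Lemma F.2).

**This is not a quantum advantage.** Parity is easy for a suitably chosen classical kernel, and kernels of this product type can be computed classically [7].

## V. Conclusions

The bias of the ZZ encoding towards parity persists to arbitrarily large $n$. For one layer, its strength is governed by the continued fraction of $\pi$. This sharpens the warning in [1] against extrapolating from small experiments, since the behaviour at size $n$ depends on convergents that play no part at smaller sizes.

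Our results are asymptotic and the constants are not optimised. The lower bound concerns squared loss, not classification error. For two layers the exponent in Eq. (5) is ineffective, and we prove nothing when $h(n)$ is unbounded. Three or more layers remain open.

## Appendix A: Earlier work on the ZZ kernel and on quadratic phases

The closest works are the numerical studies [1,3]. Kübler et al. [4] and Thanasilp et al. [5] give general conditions under which quantum kernels fail to generalise or concentrate exponentially. Known ways to avoid this include shrinking the inputs by a bandwidth [8], using covariant kernels on symmetry-structured data [10], and using Rydberg dynamics [11]. Tekeli [9] finds the small-bandwidth form of the ZZ kernel. We use the unmodified encoding on uniform inputs, and we know of no earlier asymptotic bounds for learning parity in this setting.

Egginger et al. [7] compute two-layer kernels of this type in polynomial time. They write the entangling layer as the square of a collective spin, as in Eq. (2), and note that this is one-axis twisting [12]. Their results concern the cost of evaluating the kernel.

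That twisted spin states can depend on the parity of the number of spins is familiar at special angles [13]. The control of quadratic exponential sums by continued fractions goes back to Hardy and Littlewood [14], and the lattice viewpoint is developed in [15]. Lemma B.2 is the standard analysis of online least squares [16], and Lemma C.2 is a local limit theorem of the usual kind.

## Appendix B: Definitions and preliminary lemmas

The positive constants $c,C$ may change from line to line. We identify $x$ with its support, and write $x_T=\prod_{j\in T}x_j$ and $\chi_T=\prod_{j\in T}(-1)^{x_j}$. Taking the Hermitian part of a matrix $W$ replaces $g$ by its real part and does not increase $\|W\|$, so constructions may use non-Hermitian matrices.

**Definition B.1.** For a target $f$ with values $\pm1$, let $\mathcal L(W)=\mathbb E(g(x;W)-f(x))^2$. Let $N_\delta(f)$ be the least value of $\|W\|^2$ with $\mathcal L(W)\le\delta$. SGD starts from $W_0=0$ and uses independent uniform inputs $x^{(t)}$:

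$$
W_{t+1}=W_t-\tfrac12e_t\,\rho_{x^{(t)}},\qquad e_t=g(x^{(t)};W_t)-f(x^{(t)}).
$$

It outputs the average $\overline W$ of $W_0,\dots,W_{m-1}$. Then $m_\delta(f)$ is the least $m$ with $\mathbb E\,\mathcal L(\overline W)\le\delta$.

**Lemma B.2 (Sample size and weight norm).** $2N_\delta\le m_\delta\le\lceil4N_{\delta/4}/\delta\rceil$.

*Proof.* Let $g_t$ be the prediction at step $t$. Since $\|\rho_x\|=1$,

$$
\|W_{t+1}\|^2-\|W_t\|^2\le-e_tg_t+\tfrac12e_t^2=\tfrac12(1-g_t^2)\le\tfrac12 .
$$

So $\|\overline W\|^2\le m/2$, which gives the lower bound. If $W$ has residual $e_t^*$ at step $t$, then

$$
\|W_t-W\|^2-\|W_{t+1}-W\|^2=e_t(e_t-e_t^*)-\tfrac14e_t^2\ge\tfrac12e_t^2-e_t^{*2}.
$$

Summing and using convexity gives $\mathbb E\,\mathcal L(\overline W)\le2\mathcal L(W)+2\|W\|^2/m$. ∎

Define linear forms on $\mathbb Z^2$, and a lattice of covolume $2\pi$, by

$$
\ell(P,Q)=\frac P{\sqrt n},\qquad \xi(P,Q)=\sqrt n\,(P-\pi Q),\qquad
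\Gamma=\Big\{\Big(\frac{2a}{\sqrt n},\sqrt n\,\eta\Big):\ \eta=2a-\pi Q,\ a,Q\in\mathbb Z\Big\}.
$$

We use $a,Q,\eta$ as labels of a point of $\Gamma$.

**Lemma B.3 (Geometry of the lattice).**

(a) $c\le h(n)\le n$, and $h(n')\le(n'/n)h(n)$ for $n'\ge n$. For $q_j^2\le n\le q_{j+1}^2$,
$$h(n)\asymp\min(n/q_j^2,\ q_{j+1}^2/n).$$

(b) A shortest nonzero vector $\mathbf e$ of $\Gamma$ has $1/h\le|\mathbf e|^2\le4/h$, and $\Gamma$ has a basis of vectors of length $O(\sqrt h)$. For each $c>0$ there are $c',C>0$ with $\sum_{v\in\Gamma\setminus\mathbb R\mathbf e}e^{-c|v|^2}\le Ce^{-c'h}$.

*Proof.* The lattice $\Lambda=(\ell,\xi)(\mathbb Z^2)$ has covolume $\pi$ and shortest squared length $1/h$. The first claims of (a) follow from Minkowski's theorem and Eq. (3).

Since $|p_j-\pi q_j|\asymp1/q_{j+1}$, the primitive vector $(p_j,q_j)$ has squared length $\asymp q_j^2/n+n/q_{j+1}^2=O(1)$. Any independent vector then has length at least $c$. So $(p_j,q_j)$ is shortest up to a constant factor, which proves (a).

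For (b), note that $2\Lambda\subset\Gamma\subset\Lambda$. The points of $\Gamma$ lie on lines parallel to $\mathbf e$, with spacing $|\mathbf e|$ along each line and $2\pi/|\mathbf e|$ between lines. This gives the basis. It also bounds the sum by $C(1+1/|\mathbf e|)\sum_{l\ne0}e^{-c(2\pi l/|\mathbf e|)^2}$. ∎

## Appendix C: Expectation values of product observables

Let $F_x(z)=\exp\big(\frac i2[\kappa S^2+(A+1)^2]\big)$ and $|F_x\rangle=2^{-n/2}\sum_zF_x(z)|z\rangle$. For $\kappa=\pi^2$ this is $|\phi_1(x)\rangle$ up to a phase. The factor containing $\kappa$ is a unitary independent of $x$, so **for one layer we take $\kappa=0$**.

For complex $\epsilon,\mu,\nu$, define a one-qubit operator and two functions:

$$
M=(1-\epsilon)(I+\mu Z)+\epsilon\,\sigma_X(I+\nu Z),
$$

$$
D(\theta,\omega)=(1-\epsilon)(\cos\theta+i\mu\sin\theta)+\epsilon(\cos\omega+i\nu\sin\omega),\qquad
B_j(a,\theta)=\int_{-\pi}^{\pi}D(\theta,\omega)^je^{-ia\omega}\frac{d\omega}{2\pi}.
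$$

Shifting $\omega$ by $\pi$ gives, for integer $a$,

$$
B_j(a,\theta+\pi)=(-1)^{j-a}B_j(a,\theta). \tag{C1}
$$

**Lemma C.1 (Exact formulas).** With $s=a+b$,

$$
\langle F_x|M^{\otimes n}|F_x\rangle=\sum_{a,b\in\mathbb Z}e^{2ia}B_k(a,2a+2\kappa s)\,B_{n-k}(b,2\kappa s). \tag{C2}
$$

Let $M_T$ act as $Z$ on each qubit of a set $T$ of size $d$, and as $M$ on the others. For $\kappa=0$,

$$
\langle F_x|M_T|F_x\rangle=x_T\sum_{v\in\Gamma:\ |\eta|<\pi/2}(-1)^{Q(k+a+1)}e^{i\eta}(i\sin\eta)^dB_{k-d}(a,\eta). \tag{C3}
$$

*Proof.* Put $z^\pm=(z\pm z')/2$, so that exactly one of $z_j^+,z_j^-$ is nonzero at each site. Let $a=x\cdot z^-$ and $s=\sum_jz_j^-$. Then

$$
F_x(z)\overline{F_x(z')}=e^{2ia}\prod_je^{i\theta_jz_j^+},\qquad\theta_j=2ax_j+2\kappa s. \tag{C4}
$$

Each site has weight $\frac12\langle z_j'|M|z_j\rangle$. Fix $a$ and $b=s-a$ using one Fourier variable on $x$ and another on its complement. The sum over site $j$ then gives $D(\theta_j,\omega)$, which proves Eq. (C2).

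For $\kappa=0$, a site outside $x\cup T$ contributes $D(0,0)=1$, and a site $j\in T$ contributes $ix_j\sin2a$. Write $2a=\pi Q+\eta$ and apply Eq. (C1) to obtain Eq. (C3). ∎

**Lemma C.2 (Gaussian approximation).** Let $\epsilon=(1-\tau)/2$ with $|\tau|\le1/2$, and let $|\mu|,|\nu|\le R/\sqrt n$ with $R\ge1$. Assume that $\tau=0$ or $\mu=\nu=0$. Put $L=C_1(R+\log n)$ for a large constant $C_1$. Suppose that $n$ is large, $L\le n^{1/10}$, $|j-n/2|\le2L\sqrt n$ and $|\theta|\le\pi/2$. Define

$$
G(a,\theta)=(\pi n\epsilon)^{-1/2}\exp\Big(\frac{n(1-\epsilon)}2\Big(i\mu\theta-\frac{\theta^2}2\Big)-\frac{(a-n\epsilon\nu/2)^2}{n\epsilon}\Big),
$$

and let $G_*\ge cn^{-1/2}$ be the maximum of $|G|$ over real $a,\theta$. In the box $|a|\le L\sqrt n$, $|\theta|\le L/\sqrt n$,

$$
B_j(a,\theta)=G(a,\theta)+O(G_*L^3/\sqrt n).
$$

Outside the box, $|B_j(a,\theta)|\le Ce^{-cL^2}$.

*Proof.* Let $|\omega|\le\pi$. For $\mu=\nu=0$,

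$$
|D|\le|\tau|+(1-|\tau|)\,\frac{|\cos\theta+\cos\omega|}2\le1-c(\theta^2+\omega^2).
$$

Restoring $\mu,\nu$ and shifting $\omega$ by $iy$, with $|y|\le1$, changes $D$ by $O(y^2+|y\omega|+|\mu\theta|+|\nu\omega|+|\nu y|)$. Hence

$$
|D(\theta,\omega+iy)|\le\exp\big(-c(\theta^2+\omega^2)+C(y^2+R^2/n)\big).
$$

We may assume $|a|\le j$, since otherwise $B_j=0$. Moving the contour to $y=-a/(2Cj)$ gives $|B_j|\le C\exp(CR^2-cn\theta^2-ca^2/n)$. This proves the bound outside the box.

Inside the box, the range $|\omega|>L/\sqrt n$ contributes $O(e^{-cL^2})$. On the remaining range, Taylor expansion gives

$$
j\log D=\tfrac n2\big[(1-\epsilon)(i\mu\theta-\theta^2/2)+\epsilon(i\nu\omega-\omega^2/2)\big]+O(L^3/\sqrt n).
$$

The resulting Gaussian integral over all real $\omega$ equals $G$, and its tails contribute $O(e^{-cL^2})$. In both allowed cases, the integral of the modulus of its integrand is $O(G_*)$. ∎

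Since $L\ge\log n$, errors of size $n^{O(1)}e^{-cL^2}$ are smaller than every power of $n$. We call these negligible.

## Appendix D: Proof of the bounds for one layer

**Lemma D.1 (Isolating one lattice point).** Fix $d\ge0$, and let $|T|=d$ and $p\in\{0,1\}$. If $n$ is large and $h=h(n)\le n^{1/6}$, there is a matrix $W$ with

$$
\|W\|^2\le C_d\,n^{d+1}e^{Ch},\qquad \mathbb E\,|g(x;W)-x_T\chi(x)^p|^2=o(1).
$$

*Proof.* By Lemma B.3(b), choose $v^0\in\Gamma$, with labels $a^0,Q^0,\eta^0$, such that

$$
Q^0\equiv p\pmod 2,\qquad \sqrt n\,\eta^0\ge\sqrt h,\qquad |v^0|\le C\sqrt h .
$$

Take $\epsilon=1/2$. As a function of $v=(2a/\sqrt n,\sqrt n\,\theta)$, the Gaussian $G$ is proportional to $e^{-E(v)+y\cdot v}$, where

$$
E(v)=v_1^2/2+v_2^2/8,\qquad y=\sqrt n\,(\nu/2,\ i\mu/4).
$$

For $u\in\mathbb R^2$, choose $\mu,\nu$ so that $y=\nabla E(v^0)+iu$. Then

$$
|G(v^0)|=G_*,\qquad G(v)/G(v^0)=e^{-E(v-v^0)+iu\cdot(v-v^0)}.
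$$

The lattice $\{u:u\cdot\Gamma\subset2\pi\mathbb Z\}$ is $\Gamma$ rotated by a right angle. It therefore has a fundamental cell within distance $O(\sqrt h)$ of the origin. For $u$ in this cell, Lemma C.2 applies with $R=C\sqrt h$ and $L=O(n^{1/12})$. Set

$$
W_u=\frac{(-1)^{p(a^0+1)}\,M_T}{e^{i\eta^0}(i\sin\eta^0)^d\,G(v^0)},
$$

and let $W$ be the average of $W_u$ over the cell. Since $\|M\|^2=1+(|\mu|^2+|\nu|^2)/2\le e^{R^2/n}$, the norm bound follows.

Suppose $|k-n/2|\le L\sqrt n$. The terms of Eq. (C3) outside the box are negligible. The box contains $O(L^2)$ lattice points, including $v^0$, and at each of them $|\sin\eta/\sin\eta^0|\le C\log n$. Replacing $B_{k-d}$ by $G$ therefore changes $g(x;W_u)$ by $O(L^5n^{-1/2}\log^dn)=o(1)$.

Averaging $e^{iu\cdot(v-v^0)}$ over the cell removes every point except $v^0$. The surviving term is exactly $x_T(-1)^{pk}$.

The remaining inputs have probability at most $2e^{-2L^2}$, and $|g|\le\|W\|$ always. Their contribution to the loss is $o(1)$ when $C_1$ is large. ∎

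**Lemma D.2 (A small mean embedding).** For each large $n$, at least one of the functions $\psi=\chi$, $(\chi+1)/2$, $(\chi-1)/2$ satisfies

$$
\|\mathbb E[\psi(x)\rho_x]\|\le Cn^{-1/2}e^{-ch}.
$$

*Proof.* Write $\psi=r_0+r_1\chi$. The norm in question is the $L^2$ norm, over uniform $z,z'$, of

$$
I(z,z')=\mathbb E_x\big[\psi(x)F_x(z)\overline{F_x(z')}\big].
$$

Condition on the set where $z$ and $z'$ differ. Sets of size outside $[n/4,3n/4]$ contribute $O(e^{-n/16})$, which is acceptable because $h\le n$. Fix any other set, and let $\|\cdot\|_2$ be the $L^2$ norm over the remaining signs.

**Reduction to a lattice sum.** For fixed $z,z'$, the variables $V=x\cdot z^-$ and $V'=x\cdot z^++1$ are independent shifted binomials. Let $p,p'$ be their mass functions and $\hat p,\hat p'$ their characteristic functions. Then

$$
|\hat p(\theta)|,|\hat p'(\theta)|\le e^{-cn\theta^2}\quad(|\theta|\le\pi),\qquad
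\|p(a)\|_2,\|p'(a)\|_2\le Cn^{-1/2}e^{-ca^2/n}. \tag{D1}
$$

For the second bound, note that $p(a)\le Cn^{-1/2}$ always. The mean of $p(a)$ over the signs is the mass function of a centred binomial, which is at most $Cn^{-1/2}e^{-ca^2/n}$. The same holds for $p'$ after a shift by one.

By Eq. (C4), $F_x(z)\overline{F_x(z')}=e^{2iVV'}$. Also $\chi(x)=(-1)^{V+V'+1}$. Thus

$$
I=\sum_{v\in\Gamma:\ |\eta|<\pi}r_{Q\bmod2}\,(-1)^{Q(a+1)}\,p(a)\,\hat p'(\eta).
$$

By Eq. (D1), each term has norm at most $Cn^{-1/2}e^{-c|v|^2}$. By Lemma B.3(b), the points off the line $\mathbb R\mathbf e$ contribute at most $Cn^{-1/2}e^{-ch}$.

**Choice of $\psi$.** Let $\mathbf e$ have labels $(q,Q_e,\eta_e)$. Nonzero points with $a=0$ have length at least $\pi\sqrt n$, so we may take $q\ge1$. If $Q_e$ is even, choose $\psi=\chi$. The line then contributes nothing and we are done.

If $Q_e$ is odd, choose $r_1=1/2$ and $r_0=(-1)^q/2$. The line contributes $r_0$ times

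$$
J=\sum_l(-1)^l\,p(lq)\,\hat p'(l\eta_e),
$$

summed over $|l\eta_e|<\pi$. We may extend this sum to all integers $l$. Indeed, reducing $l\eta_e$ modulo $2\pi$ matches the added terms with distinct points off the line, and these have already been bounded.

**Cancellation along the line.** Expanding $\hat p'$ and detecting multiples of $q$ by roots of unity gives

$$
J=\sum_{u\in\mathbb Z}p'(u)\,\frac1q\sum_{l\bmod q}\hat p\Big(\frac{(2l+1)\pi+\eta_eu}{q}\Big).
$$

By Eq. (D1),

$$
\|J\|_2\le\frac C{q\sqrt n}\sum_{t\ \mathrm{odd}}\ \sum_{u\in\mathbb Z}\exp\Big(-c\Big[\frac{u^2}n+\frac{n(t\pi+\eta_eu)^2}{4q^2}\Big]\Big).
$$

Since $|\mathbf e|^2=4q^2/n+n\eta_e^2$, the square bracket equals

$$
\frac{|\mathbf e|^2(u-u_t)^2}{4q^2}+\frac{\pi^2t^2}{|\mathbf e|^2}
$$

for some real $u_t$. The sum over $u$ is therefore at most $C(1+q/|\mathbf e|)e^{-ct^2/|\mathbf e|^2}$. Summing over odd $t$ gives $\|J\|_2\le Cn^{-1/2}e^{-ch}$. ∎

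**Theorem D.3 (One layer).** Let $r=1$, $0<\delta\le1/4$ and $d\ge0$. For all sufficiently large $n$:

(a) $m_\delta(\chi)\ge2N_\delta(\chi)\ge c\,n\,e^{ch(n)}$.

(b) Suppose $h(n)\le n^{1/6}$, and that $f$ or $\chi f$ depends on at most $d$ bits. Then $N_\delta(f)$ and $\delta\,m_\delta(f)$ are at most $C_d\,n^{d+1}e^{Ch(n)}$.

(c) $m_\delta(\chi_T)\ge\frac12\binom n{|T|}$ for every $T$.

*Proof.* By Lemma B.2 it suffices to bound $N_\delta$.

(a) The function $\psi$ of Lemma D.2 equals $\chi$ on a set of probability $\gamma\in\{1/2,1\}$ and vanishes elsewhere. If $\mathcal L(W)\le1/4$, then

$$
\|W\|\,\|\mathbb E[\psi\rho_x]\|\ge\mathbb E[\psi g]\ge\gamma-\sqrt{\gamma/4}>1/7 .
$$

(b) A $\pm1$-valued function of $d$ bits is a combination of at most $2^d$ monomials $x_T$, with coefficients at most $2^d$ in size. Add up the corresponding matrices from Lemma D.1.

(c) Parseval's identity gives $\sum_T\|\mathbb E[\chi_T\rho_x]\|^2=1$. Permuting qubits shows that terms with equal $|T|$ are equal. Loss at most $1/4$ forces $\mathbb E[\chi_Tg]\ge1/2$, so $\|W\|^2\ge\frac14\binom n{|T|}$. ∎

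**Corollary D.4.** The three equivalences in Section III A hold.

*Proof.* By Lemma B.3(a), $h(n)\le Ca_{j+1}$ for $q_j^2\le n\le q_{j+1}^2$, and $h(q_jq_{j+1})\asymp a_{j+1}\asymp q_{j+1}/q_j$. So $h(n)$ is $O(1)$, $O(\log n)$ or $n^{o(1)}$ exactly when $a_{j+1}$ is $O(1)$, $O(\log q_j)$ or $q_j^{o(1)}$, respectively. The last condition says that the irrationality exponent is 2. Each condition implies $h(n)\le n^{1/6}$ for large $n$. Now apply Theorem D.3(a) and (b) with $d=0$. ∎

## Appendix E: Proof of the bound for two layers

In this appendix $r=2$ and $h(n)\le h_0$, and constants may depend on $h_0$. Let $\Pi_w$ project onto the computational basis states of Hamming weight $w$.

For $p\in\{0,1\}$, let $\mathcal G_p$ be the set of pairs $v=(2a,Q)$, $v'=(P',2s)$ with $a,Q,P',s\in\mathbb Z$ and $Q\equiv p\pmod2$. Give each pair the sign $\sigma=(-1)^{Q(a+1)+P'(n+s)}$. For independent real linear forms $\ell,\xi$, put

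$$
X=(\xi(v)-\pi\xi(v'))^2+\pi^2\xi(v')^2,\qquad Y=\ell(v)^2+(\ell(v)-\ell(v')/\pi)^2,
$$

$$
\Theta_p(\epsilon;\ell,\xi)=\frac1{\pi\epsilon}\sum_{\mathcal G_p}\sigma\,\exp\Big(-\frac{(1-\epsilon)X}4-\frac Y{4\epsilon}\Big).
$$

The form $X+Y$ is positive definite. So $\Theta_p$ is analytic in the strip $0<\operatorname{Re}\epsilon<1$ and smooth in $(\ell,\xi)$. Write $\ell_n,\xi_n$ for the forms of Appendix B, and $\Theta_p^{(n)}$ for the corresponding series.

**Lemma E.1 (Hamming weight probabilities).** Let $L=C_1(1+\log n)$, $|k-n/2|\le L\sqrt n$, $|\tau|\le1/2$ and $\epsilon=(1-\tau)/2$. Then

$$
n\sum_w\tau^w\operatorname{Tr}(\Pi_w\rho_x)=\Theta_0^{(n)}(\epsilon)+\chi(x)\,\Theta_1^{(n)}(\epsilon)+O(L^7/\sqrt n).
$$

*Proof.* Each $\Pi_w$ commutes with $U(x)$. Conjugating $\sum_w\tau^w\Pi_w$ by $H^{\otimes n}$ gives $M^{\otimes n}$ with $\mu=\nu=0$. So the sum on the left is given by Eq. (C2) with $\kappa=\pi^2$.

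Put $\eta'=2\pi^2s-\pi P'$ and $\eta=2a-\pi Q$. Choose $P'$ and then $Q$ so that $|\eta'|$ and $|\eta+\eta'|$ are at most $\pi/2$. By Eq. (C1), the term indexed by $(a,b)$ is

$$
(-1)^{Qk}\,\sigma\,e^{i\eta}\,B_k(a,\eta+\eta')\,B_{n-k}(b,\eta').
$$

Apply Lemma C.2 with $R=1$. The term is negligible unless both factors lie in their boxes, and the same is true of the corresponding tail of $\Theta_p^{(n)}$. There are $O(L^4)$ terms inside the boxes. For these, $e^{i\eta}=1+O(L/\sqrt n)$ and

$$
n\big[(\eta+\eta')^2+\eta'^2\big]=X,\qquad 4(a^2+b^2)/n=Y+O(L^2/n).
$$

After multiplication by $n$, each of them matches its term in $\Theta_0^{(n)}+\chi\Theta_1^{(n)}$ up to $O(L^3/\sqrt n)$. ∎

It remains to show that the signs do not make $\Theta_1^{(n)}$ too small. We need two lemmas for this.

**Lemma E.2 (Uniqueness of coefficients).** Let $(X_j,Y_j)$ be distinct points of $[0,\infty)^2$, with finitely many in each bounded set. Let $P_j$ be polynomials of degree at most 2, with $\sum_j\|P_j\|e^{-t(X_j+Y_j)}<\infty$ for all $t>0$. If

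$$
\sum_jP_j(\epsilon)\,e^{-(1-\epsilon)X_j-Y_j/\epsilon}=0\qquad(0<\operatorname{Re}\epsilon<1),
$$

then every $P_j$ is zero.

*Proof.* Expand $P_j(\epsilon)e^{\epsilon X_j}=\sum_lc_{jl}\epsilon^l$ and set $1/\epsilon=2+iu$ with $u$ real. Then

$$
\sum_l\epsilon^lf_l(u)=0,\qquad f_l(u)=\sum_jc_{jl}\,e^{-X_j-2Y_j}e^{-iY_ju},\qquad\sum_l2^{-l}\sup|f_l|<\infty .
$$

Suppose $l$ is least with $f_l\not\equiv0$. Dividing by $\epsilon^l$ shows that $f_l(u)\to0$ as $u\to\infty$. The total coefficient of $e^{-iYu}$ in $f_l$ is the long-run average of $f_l(u)e^{iYu}$, so every such coefficient vanishes. This contradicts $f_l\not\equiv0$.

Hence all $f_l$ vanish, and so do their coefficients at each frequency $Y$. It follows that $\sum_{j:Y_j=Y}P_j(\epsilon)e^{-(1-\epsilon)X_j}$ has zero Taylor series at 0, and so vanishes on $\operatorname{Re}\epsilon<1$. If some $P_j$ in this sum were nonzero, the one with least $X_j$ would dominate as $\epsilon\to-\infty$. ∎

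**Lemma E.3 (Few coincidences).** Let $\lambda$ be a nonzero real linear form on $\mathbb Z^2$, and let $t$ be real and transcendental. For every $v\in\mathbb Z^2$ outside one line through the origin, the equation

$$
\lambda(w)^2+(t\lambda(w')-\lambda(w))^2=2\lambda(v)^2,\qquad w,w'\in\mathbb Z^2,
$$

forces $\lambda(w')=0$.

*Proof.* Rescale so that $\lambda(v)=v_1+\zeta v_2$, swapping coordinates if necessary. Take a solution with $v\ne0$ and $\lambda(w')\ne0$. Put $u=\lambda(v)/\lambda(w')$ and $u'=\lambda(w)/\lambda(w')$, so that

$$
(t-u')^2=2u^2-u'^2 .
$$

Then $t$ is algebraic over $\mathbb Q(\zeta)$. So $\zeta$ is transcendental and can be treated as an indeterminate. We show that $t$ and $\zeta$ determine the direction of $v$.

Suppose $t\notin\mathbb Q(\zeta)$. Its minimal polynomial determines $u'$ and $u^2$, and these are not both constant. If $u$ is nonconstant, its numerator gives the direction of $v$. Otherwise $v$ is parallel to $w'$, and the denominator of $u'$ gives the direction.

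Suppose $t\in\mathbb Q(\zeta)$. Then the polynomial $2\lambda(v)^2-\lambda(w)^2$ is a square, so it is nonnegative at every real value of $\zeta$. This forces $w$ to be a rational multiple of $v$. Hence $t/u$ is algebraic and lies in $\mathbb Q(\zeta)$, so it is rational. Thus $u$ is nonconstant, and the numerator of $t$ gives the direction of $v$. ∎

**Lemma E.4 (The parity signal survives).** Every sequence $n\to\infty$ with $h(n)\le h_0$ has a subsequence with the following property. There are numbers $\Delta_n\ge c\,n^{1/82-1/2}$ such that $\Theta_0^{(n)}$ and $\Theta_1^{(n)}/\Delta_n$ converge, locally uniformly in the strip, to linearly independent functions. Here $c$ may depend on the subsequence.

*Proof.* Since $h(n)\le h_0$, there is a basis of $\mathbb Z^2$ in which $\ell_n,\xi_n$ have bounded coefficients. Pass to a subsequence on which this basis is constant modulo 4, $n$ is constant modulo 2, and the coefficients converge. In the new coordinates, $\mathcal G_p$ and $\sigma$ do not depend on $n$. The limiting forms $\ell,\xi$ have determinant $\pm\pi$, so they are independent.

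We first construct a nonzero limit $\Psi$ of $\Theta_1^{(n)}/\Delta_n$. If $\Theta_1(\cdot\,;\ell,\xi)\not\equiv0$, take this as $\Psi$, with $\Delta_n=1$.

**The case of complete cancellation.** Suppose instead that $\Theta_1(\cdot\,;\ell,\xi)\equiv0$. By Lemma E.2, the signs sum to zero on every level set of $(X,Y)$ in $\mathcal G_1$. Rescaling $\ell$ and $\xi$ preserves the level sets, so

$$
\Theta_1(\cdot\,;\alpha\ell,\beta\xi)\equiv0\qquad\text{for all }\alpha,\beta>0. \tag{E1}
$$

Note that $2X=\xi(v)^2+(2\pi\xi(v')-\xi(v))^2$. Apply Lemma E.3 to $(\ell,1/\pi)$ and to $(\xi,2\pi)$. Choose $(v,0)\in\mathcal G_1$ with $v$ outside the two exceptional lines and with $\ell(v)\xi(v)\ne0$.

Every $(w,w')$ in the level set of $(v,0)$ then has $w'=0$, $\ell(w)=\pm\ell(v)$ and $\xi(w)=\pm\xi(v)$. Opposite vectors have equal signs, and the signs sum to zero. So the level set consists of $(\pm v,0)$ and $(\pm v^*,0)$, where

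$$
\ell(v^*)=\ell(v),\qquad\xi(v^*)=-\xi(v),\qquad\sigma(v^*,0)=-\sigma(v,0).
$$

Write $\ell_n=\alpha_n(\ell+t_{1,n}\xi)$ and $\xi_n=\beta_n(\xi+t_{2,n}\ell)$. Then $\alpha_n,\beta_n\to1$, and $\Delta_n:=|t_{1,n}|+|t_{2,n}|\to0$.

**Lower bound on $\Delta_n$.** Let $(P,Q)\ne0$ be the original coordinates of $v-v^*$. Since $\ell(v-v^*)=0$, we have $|P|/\sqrt n\le C\Delta_n$. Since $\xi_n(v-v^*)$ is bounded, $|P-\pi Q|\le C/\sqrt n$.

Mahler's theorem [17] states that $|\pi-P/Q|>|Q|^{-42}$ for integers $P,Q$ with $|Q|\ge2$. It gives $|P|\ge cn^{1/82}$, and the bound on $\Delta_n$ follows.

**The first-order term.** Pass to a further subsequence on which $(t_{1,n},t_{2,n})/\Delta_n\to(t_1,t_2)\ne0$. By Eq. (E1) and Taylor's theorem, $\Theta_1^{(n)}/\Delta_n$ converges to the derivative $\Psi$ of $\Theta_1$ in the direction $(t_1\xi,\,t_2\ell)$. The four points above contribute equally to this derivative. The coefficient of their common exponential in $\pi\epsilon\Psi$ is

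$$
-4\,\sigma(v,0)\,\ell(v)\,\xi(v)\Big[\frac{t_1}\epsilon+\frac{(1-\epsilon)t_2}2\Big]\not\equiv0 .
$$

Lemma E.2, applied to $\epsilon^2\Psi$, shows that $\Psi\not\equiv0$.

**Independence.** In both cases the exponential with $(X,Y)=(0,0)$ occurs in $\Theta_0(\cdot\,;\ell,\xi)$ and not in $\Psi$. By Lemma E.2, the two functions are linearly independent. ∎

**Theorem E.5 (Two layers).** Let $r=2$. For every $h_0$ and $0<\delta\le1/4$ there is a constant $C$ such that $m_\delta(\chi)\le n^C$ for all sufficiently large $n$ with $h(n)\le h_0$.

*Proof.* Otherwise there is a sequence with $h(n)\le h_0$ along which $\log m_\delta/\log n\to\infty$. Take the subsequence given by Lemma E.4.

Expand the two limits as power series in $\tau=1-2\epsilon$. Their coefficients are real, and the coefficient vectors up to some order $w_0$ are linearly independent. For large $n$ there are therefore bounded real numbers $\lambda_w^{(n)}$ with

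$$
\sum_{w\le w_0}\lambda_w^{(n)}[\tau^w]\Theta_0^{(n)}=0,\qquad\sum_{w\le w_0}\lambda_w^{(n)}[\tau^w]\Theta_1^{(n)}=\Delta_n .
$$

Set $W=(n/\Delta_n)\sum_{w\le w_0}\lambda_w^{(n)}\Pi_w$. Since $\|\Pi_w\|^2=\binom nw$, we have $\|W\|^2=O(n^{w_0+3})$.

For $|k-n/2|\le L\sqrt n$, Lemma E.1 and Cauchy's estimate give

$$
g(x;W)=\chi(x)+O(L^7n^{-1/82}).
$$

The other inputs have negligible probability, and $|g|\le\|W\|$. So $\mathcal L(W)\to0$. By Lemma B.2, $m_\delta$ is polynomially bounded along the subsequence, a contradiction. ∎

## Appendix F: Expressivity and interpolation

Let $\hat F_x(T)=\mathbb E_z[F_x(z)\prod_{j\in T}z_j]$. These are the amplitudes of $|F_x\rangle$ in the Hadamard basis. For $\kappa=0$ they vanish unless $T\subseteq x$.

**Lemma F.1 (The span is exponentially large).** The $2^n$ one-layer states are linearly independent. The two-layer states span $2^{\Omega(n)}$ dimensions.

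*Proof.* The number $\alpha=e^{i/2}$ is transcendental by Lindemann's theorem.

**One layer.** The matrix $\hat F_x(T)$ is triangular. Its diagonal entries are $2^{-k}\sum_j(-1)^j\binom kj\alpha^{(k-2j+1)^2}$. They are nonzero because the largest exponent occurs only at $j=0$.

**Two layers.** Put $\beta=e^{i\pi^2/2}$, so that $F_x=\beta^{S^2}\alpha^{(A+1)^2}$. Give $\mathbb Q(\alpha,\beta)$ a non-archimedean absolute value $|\cdot|_*$ that is trivial on $\mathbb Q$ and has $|\alpha|_*>1$. Take $k=\lfloor n/2\rfloor\ge3$ and $d=\lfloor k/2\rfloor$.

Every possible value of $S^2$ is attained with $A=k$. So the maximum $F_*$ of $|F_x|_*$ is attained only where $A=k$.

The amplitude $\hat F_x(T)$ depends only on $j=|T\cap x|$ and $w=|T\setminus x|$. By Fourier inversion and the ultrametric inequality, its largest absolute value is also $F_*$. The part of $\hat F_x$ coming from $A=k$ does not depend on $j$. Hence there is a $w$ with $|\hat F_x(j,w)|_*=F_*$ for every $j$.

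Up to a global phase, the amplitudes of $\phi_2(x)$ are

$$
\beta^{(n-2j-2w')^2}\,\alpha^{(k-2j+1)^2}\,\hat F_x(j,w').
$$

Sum them with weights $(-1)^l\binom dl$, for $0\le l\le d$. Use the points $(j,w')=(l,w-l)$ if $w\ge d$, and $(k-l,w+l)$ otherwise. In either case the term $l=0$ has strictly the largest absolute value, so the sum is nonzero.

This sum is an amplitude of $\phi_2(x)$ after antisymmetrising over $d$ disjoint pairs of qubits. The span of the states is invariant under permutations of the qubits, so it contains a nonzero vector with $d$ singlet factors. By Schur–Weyl duality, it contains an irreducible representation of $S_n$ of shape $(n-l,l)$ with $d\le l\le n/2$. This has dimension $\binom nl-\binom n{l-1}\ge\binom nd/(n+1)$. ∎

**Lemma F.2 (Minimum-norm interpolation).** Let $r=1$ and $m\le2^{n/40}$. Let $\widehat W_t$ be the minimum-norm interpolant of the first $t$ examples of $f$.

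(a) If $m<N_\delta(f)/50$, then $\mathcal L(\widehat W_m)>\delta$ with probability $1-o(1)$.

(b) The expected classification error of $\widehat W_t$, averaged over $0\le t<m$, is at most $2N_\delta(f)/m+100\delta+o(1)$.

*Proof.* For $j\in x$, the Pauli operator $\sigma_X$ on qubit $j$ has expectation $\cos^k2$. So under the distribution $|\hat F_x(T)|^2$, the size $|T|\le k$ has mean at least $0.4k$.

Let $\Pi$ project onto the Hadamard basis states with $|T|\ge n/16$. It follows that $\|\Pi F_x\|^2\ge1/5$ whenever $k\ge n/4$. Since $\Pr_y(T\subseteq y)=2^{-|T|}$, Cauchy–Schwarz also gives $\mathbb E_y|\langle F_x|\Pi|F_y\rangle|^2\le2^{-n/16}$.

With probability $1-o(1)$, the Gram matrix of the $m$ matrices $\Pi\rho_x\Pi$ therefore has diagonal entries at least $1/25$, and off-diagonal entries summing to at most $1/50$. The map $\rho\mapsto\Pi\rho\Pi$ is an orthogonal projection. So on this event the kernel matrix is at least $I/50$.

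On this event $\|\widehat W_m\|^2\le50m$, which proves (a). Likewise, correcting any $W$ by an interpolant of its residuals $e_t^*$ gives

$$
\|\widehat W_m\|^2\le2\|W\|^2+100\sum_te_t^{*2}.
$$

Finally, $\|\widehat W_{t+1}\|^2-\|\widehat W_t\|^2=\|\widehat W_{t+1}-\widehat W_t\|^2$, and this is at least 1 whenever $\widehat W_t$ misclassifies the next example. Summing over $t$ and taking expectations proves (b). ∎
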